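# Generalized Separation Beyond Product Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized separation theorem of Cuong and Kruger estimates the displacements of $n$ points by a product norm, and the distances from $n$ dual vectors to normal cones by the dual norm. We determine how much is lost by using a norm. Suppose that the two vectors of errors must lie in given bounded, relatively open, downward closed subsets of $\mathbb R^n_+$. We show that the largest tolerance for which such a statement holds, over all Banach spaces and all continuous norms measuring non-intersection, is the value of a game in which the product norm changes from round to round. If one of the two subsets is convex, a single norm loses nothing. In general it loses at most a factor $n$, and for all large $n$ an example built on an expander graph shows that it can lose a factor $n/100$. As an application, we prove a separation theorem allowing $k$ exceptional points and $m$ exceptional normals, with a constant $k+m+1$ that is sharp when $k+m<n$.

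**Keywords:** extremal principle; generalized separation; product norm; Ekeland variational principle; expander graph

**AMS classification:** 49J52; 49J53; 49L25; 90C46

## 1. Introduction

This paper concerns the limits of the quantitative separation statements behind the extremal principle [1,2]. Cuong and Kruger [3] showed that the known statements of this type come from one theorem by varying the norms on product spaces. We ask whether all true statements arise in this way and, if not, by how much a norm can be beaten.

Fix $n\ge2$. By *data* we mean:

- a real Banach space $X$ and a continuous norm $|||\cdot|||$ on $X^{n-1}$;
- closed sets $\Omega_1,\dots,\Omega_n\subset X$ with empty intersection;
- a point $\hat\omega=(\omega_1,\dots,\omega_n)\in\widehat\Omega:=\Omega_1\times\dots\times\Omega_n$.

Dual norms are denoted like the primal ones. For $\hat u\in X^n$, put $f(\hat u):=|||(u_1-u_n,\dots,u_{n-1}-u_n)|||$. The statements in question assume that

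$$f(\hat\omega)<\inf_{\widehat\Omega}f+\varepsilon. \tag{1}$$

They produce $\hat x\in\widehat\Omega$ and $\hat x^*\in(X^*)^n$ satisfying

$$\sum_{i=1}^n x_i^*=0,\qquad |||(x_1^*,\dots,x_{n-1}^*)|||=1, \tag{2}$$

together with one of the conditions

$$\sum_{i<n}\langle x_i^*,x_n-x_i\rangle=f(\hat x), \tag{3}$$

$$\sum_{i<n}\langle x_i^*,x_n-x_i\rangle>\tau f(\hat x). \tag{4}$$

We recall [3, Theorem 3.1] in this setting. The symbols $N^C$ and $N^F$ stand for the Clarke and Fréchet normal cones.

**Theorem 1.1** (Cuong–Kruger). *Let the data satisfy (1), let $\delta>0$, and let $|||\cdot|||_+$ be a norm on $X^n$ inducing the product topology. Consider the estimates*

$$|||\hat x-\hat\omega|||_+<\delta,\qquad d\big(\hat x^*,N_{\widehat\Omega}(\hat x)\big)<\varepsilon/\delta, \tag{5}$$

*where the distance is taken in the norm dual to $|||\cdot|||_+$.*

(i) *There exist $\hat x\in\widehat\Omega$ and $\hat x^*$ satisfying (2), (3) and (5) with $N=N^C$.*

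(ii) *If $X$ is Asplund and $\tau\in(0,1)$, there exist $\hat x\in\widehat\Omega$ and $\hat x^*$ satisfying (2), (4) and (5) with $N=N^F$.*

Taking $p$-norms gives the unified separation theorems of Zheng and Ng [4]. Weighted maximum norms appear in [5,6], and sign-symmetric norms in [7]. The recent sequential results in [8] also rest on Theorem 1.1. In all these results the norm is fixed in advance.

To compare Theorem 1.1 with other possible statements, we allow arbitrary componentwise estimates. Write $|\hat u|:=(\|u_1\|,\dots,\|u_n\|)$ for $\hat u$ in $X^n$ or $(X^*)^n$. A *region* is a relatively open set $U\subset\mathbb R^n_+$ which contains $0$ and is downward closed: $0\le s\le t\in U$ implies $s\in U$.

**Definition 1.2.** Let $U$ and $V$ be regions.

(i) A number $\varepsilon>0$ is *admissible* if, for all data satisfying (1), both assertions of Theorem 1.1 hold with (5) replaced by

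$$|\hat x-\hat\omega|\in U,\qquad \big(d(x_i^*,N_{\Omega_i}(x_i))\big)_{i=1}^n\in V. \tag{6}$$

The supremum of the admissible numbers is denoted by $E(U,V)$.

(ii) A number $\varepsilon>0$ is *given by a norm* if there are a Banach space $X\ne\{0\}$, a norm $|||\cdot|||_+$ on $X^n$ inducing the product topology, and $\delta>0$ such that, for all $\hat u\in X^n$ and $\hat u^*\in(X^*)^n$,

$$|||\hat u|||_+<\delta\ \Rightarrow\ |\hat u|\in U,\qquad |||\hat u^*|||_+<\varepsilon/\delta\ \Rightarrow\ |\hat u^*|\in V. \tag{7}$$

The supremum of these numbers is denoted by $E_0(U,V)$.

Condition (7) is what turns (5) into (6). Thus $E_0$ is the tolerance supplied by Theorem 1.1 with the best norm, and $E$ is the true one. We prove the following.

- For bounded regions, $E$ is the value of an explicit game (Theorems 3.1 and 3.4).
- For bounded regions, $E_0\le E\le nE_0$, and $E=E_0$ if $U$ or $V$ is convex (Theorem 3.5).
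- For all large $n$, there are bounded regions with $E\ge(n/100)E_0$ (Theorem 4.4).

Hence the largest possible improvement of Theorem 1.1 in this class of statements has order exactly $n$. A gap is already present for two sets (Example 3.6). The positive results hold for every continuous norm $|||\cdot|||$, whereas the counterexamples use norms constructed for the purpose.

Several ingredients are borrowed. One round of the game combines the argument of [3] with a local alternative of the type known as the decrease principle [9, Chapter 3]. The passage from the game to a supersolution follows the theory of Hamilton–Jacobi equations [10,11]. The last example uses Tseitin's parity constraints on expanders, as in Urquhart [12], and the standard adversary argument for them. It reflects the gap between certificate size and decision tree depth for search problems [13].

Section 2 contains the tools and reduces $E_0$ to a problem in $\mathbb R^n$. Section 3 computes $E$ and compares it with $E_0$. Section 4 treats estimates that may fail for some indices.

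## 2. Preliminaries

Inequalities between vectors and the absolute value $|t|$ in $\mathbb R^n$ are understood componentwise. We write $s\ll t$ if $s_i<t_i$ for all $i$.

**Normal cones and subdifferentials.** We use the standard definitions of $N^F$, $N^C$ and the Fréchet subdifferential $\partial^F$; see [2,14]. In particular, $\xi\in\partial^Fg(y)$ if and only if $(\xi,-1)\in N^F_{\operatorname{epi}g}(y,g(y))$. For convex sets and functions these objects are those of convex analysis. Each of the two normal cones to $\widehat\Omega$ is the product of the corresponding cones to the $\Omega_i$ [3, Proposition 2.6].

The function $f$ is a continuous seminorm which is positive on $\widehat\Omega$. If $f(\hat x)>0$, then $-\hat x^*\in\partial f(\hat x)$ is equivalent to (2) and (3). Moreover, (2) implies

$$\sum_{i<n}\langle x_i^*,u_n-u_i\rangle=-\langle\hat x^*,\hat u\rangle\le f(\hat u)\quad\text{for all }\hat u\in X^n. \tag{8}$$

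**Variational principle and sum rules.** We need Ekeland's principle and two consequences of the Clarke and Fabian sum rules; see [2,14] and [3, Lemmas 2.1 and 2.2].

**Lemma 2.1.** *Let $\varphi$ be lower semicontinuous on a complete metric space $D$, let $\varphi(y)<\inf_D\varphi+\alpha$, and let $\lambda>0$. Then some $x$ with $d(x,y)<\lambda$ minimizes $\varphi+(\alpha/\lambda)d(\cdot,x)$ on $D$.*

**Lemma 2.2.** *Let $x$ be a local minimizer of a continuous convex function $\varphi$ on a closed subset $S$ of a Banach space. Then $0\in\partial\varphi(x)+N^C_S(x)$. If the space is Asplund, there are $w^k\to x$ and $S\ni x^k\to x$ such that $d(0,\partial\varphi(w^k)+N^F_S(x^k))\to0$.*

**Product norms.** A norm $\psi$ on $\mathbb R^n$ is *monotone* if $|s|\le|t|$ implies $\psi(s)\le\psi(t)$. Its dual norm $\psi^*$ is then monotone too. The next lemma shows that other product norms add nothing to $E_0$.

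**Lemma 2.3.** *A number $\varepsilon>0$ is given by a norm if and only if there is a monotone norm $\psi$ such that, for $t,p\in\mathbb R^n_+$,*

$$\psi(t)<1\ \Rightarrow\ t\in U,\qquad \psi^*(p)<\varepsilon\ \Rightarrow\ p\in V. \tag{9}$$

*Every such number is admissible. Hence $E_0\le E$.*

**Proof.** Assume (9). For any $X$, the norm $|||\hat u|||_+:=\psi(|\hat u|)$ has dual norm $\psi^*(|\hat u^*|)$ and satisfies (7) with $\delta=1$. Theorem 1.1 and the product formula for normal cones show that $\varepsilon$ is admissible.

Conversely, assume (7). Rescaling the norm, we may take $\delta=1$. Fix a unit vector $e\in X$ and set

$$\nu(s):=|||(s_1e,\dots,s_ne)|||_+,\qquad \psi(t):=\min\{\nu(s)\mid s\ge|t|\}.$$

Then $\psi$ is a monotone norm satisfying the first implication in (9).

Let $p\ge0$ and $c:=\psi^*(p)<\varepsilon$. The convex function $c\nu-\langle p,\cdot\rangle$ attains its minimum over $\mathbb R^n_+$ at $0$. Hence there is $q\ge p$ with $\langle q,\cdot\rangle\le c\nu$ on $\mathbb R^n$. The Hahn–Banach theorem gives $\hat u^*$ with $|||\hat u^*|||_+\le c$ and $\langle u_i^*,e\rangle=q_i$ for all $i$. Thus $p\le|\hat u^*|\in V$. ∎

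**Lemma 2.4.** *Assume (9). To all $z\in\mathbb R^n_+\setminus U$ and $q\in\mathbb R^n_+\setminus V$ one can assign nonnegative vectors $\lambda^z$ and $\mu^q$, supported in the supports of $z$ and $q$ respectively, such that*

$$\langle\lambda^z,z\rangle=\langle\mu^q,q\rangle=1,\qquad \psi^*(\lambda^z)\le1,\qquad \psi(\mu^q)\le1/\varepsilon.$$

*In particular, $\langle\lambda^z,\mu^q\rangle\le1/\varepsilon$ for all such $z$ and $q$.*

**Proof.** We have $\psi(z)\ge1$. Take a norming functional of $z$, replace it by its absolute value, set it to zero off the support of $z$, and rescale. This gives $\lambda^z$. The same argument applies to $q$, since $\psi^*(q)\ge\varepsilon$. ∎

## 3. Generalized separation with varying norms

For $h>0$ and $p\gg0$, let $\Delta_h(p):=\{s\ge0\mid\langle p,s\rangle\le h\}$. Consider the following game with step $h$, which starts at the position $t=0$. In each round, Player I chooses *prices* $p\in V$ with $p\gg0$. Player II then moves from $t$ to $t+s$ for some $s\in\Delta_h(p)$. Put

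$$\Gamma(U,V):=\sup\{Kh\mid h>0,\ \text{Player I can keep the position in $U$ for $K$ rounds}\}.$$

Define $U^h_0:=U$ and

$$U^h_{k+1}:=\{t\ge0\mid t+\Delta_h(p)\subset U^h_k\ \text{for some }p\in V,\ p\gg0\}.$$

These sets are downward closed and decrease with $k$. By backward induction, Player I has a strategy for $K$ rounds, possibly depending on the history, if and only if $0\in U^h_K$. The value $\Gamma$ is monotone in both regions, and $\Gamma(aU,bV)=ab\,\Gamma(U,V)$ for $a,b>0$.

**Theorem 3.1.** *For arbitrary regions $U$ and $V$, every positive number $\varepsilon\le\Gamma(U,V)$ is admissible.*

**Proof.** Let the data satisfy (1). Choose $K$ and $0<h'<h$ such that $0\in U^h_K$ and

$$f(\hat\omega)<\inf_{\widehat\Omega}f+Kh'. \tag{10}$$

For $\hat y\in\widehat\Omega$ and $p\gg0$, set $D(\hat y,p):=\{\hat u\in\widehat\Omega\mid|\hat u-\hat y|\in\Delta_h(p)\}$.

*Claim 1. If $f\ge f(\hat y)-h'$ on $D:=D(\hat y,p)$, then both assertions of Theorem 1.1 hold with (5) replaced by $\hat x\in D$ and $d(x_i^*,N_{\Omega_i}(x_i))<p_i$ for all $i$.*

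Equip $X^n$ with the norm $\|\hat u\|_p:=\langle p,|\hat u|\rangle$, whose dual norm is $\max_i\|u_i^*\|/p_i$. Take $\theta\in(h'/h,1)$. Lemma 2.1 gives $\hat x^\circ\in D$ with $\|\hat x^\circ-\hat y\|_p<h$ which minimizes $f+\theta\|\cdot-\hat x^\circ\|_p$ on $D$. It is therefore a local minimizer on $\widehat\Omega$. Lemma 2.2 and the convex sum rule give $\hat x^*\in-\partial f(\hat x^\circ)$ with $d(x_i^*,N^C_{\Omega_i}(x_i^\circ))\le\theta p_i$. This proves (i).

If $X$ is Asplund, they give $\hat w^k\to\hat x^\circ$, $\widehat\Omega\ni\hat x^k\to\hat x^\circ$ and $\hat x^{*k}\in-\partial f(\hat w^k)$ with

$$\limsup_k d\big(x_i^{*k},N^F_{\Omega_i}(x_i^k)\big)\le\theta p_i.$$

For large $k$ we have $\hat x^k\in D$ and $f(\hat w^k)>0$, so (2) holds. By (8),

$$-\langle\hat x^{*k},\hat x^k\rangle\ge f(\hat w^k)-f(\hat x^k-\hat w^k)\to f(\hat x^\circ)>0.$$

Since $f(\hat x^k)\to f(\hat x^\circ)$, condition (4) holds for large $k$. ◁

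*Claim 2. The assumption of Claim 1 holds for some $\hat y\in\widehat\Omega$ and $p\in V$, $p\gg0$, such that $|\hat u-\hat\omega|\in U$ for all $\hat u\in D(\hat y,p)$.*

Suppose not. Starting with $\hat y^0:=\hat\omega$, we construct $\hat y^j\in\widehat\Omega$ satisfying

$$|\hat y^j-\hat\omega|\in U^h_{K-j},\qquad f(\hat y^j)\le f(\hat\omega)-jh'.$$

Given $\hat y^j$ with $j<K$, choose $p\in V$, $p\gg0$, such that $|\hat y^j-\hat\omega|+\Delta_h(p)\subset U^h_{K-j-1}$. By the triangle inequality, $|\hat u-\hat\omega|\in U^h_{K-j-1}\subset U$ for all $\hat u\in D(\hat y^j,p)$. By our supposition, this set contains a point $\hat y^{j+1}$ with $f(\hat y^{j+1})<f(\hat y^j)-h'$. The point $\hat y^K$ contradicts (10). ◁

The two claims yield (6). ∎

For the converse, we first show how to turn a function on $\mathbb R^n$ into a collection of sets.

**Definition 3.2.** A *barrier* for $(U,V)$ is a lower semicontinuous function $g:\mathbb R^n\to\mathbb R_+$ of at most linear growth such that

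$$|y|\in U,\ \ \xi\in\partial^Fg(y)\quad\Longrightarrow\quad|\xi|\notin V.$$

**Lemma 3.3.** *Let $U$ and $V$ be bounded, let $g$ be a barrier, and let $\varepsilon>g(0)$. There are data in a Euclidean space of dimension $n+3$ which satisfy (1) and for which assertion (ii), with (6) in place of (5), fails. If $g$ is convex, the sets are convex and assertion (i) fails too.*

**Proof.** Choose $\theta>1$ with $\theta^2g(0)<\varepsilon$, and replace $g$ by $\theta^2g(\cdot/\theta)$. Then $g(0)<\varepsilon$ and $g$ is a barrier for $(\theta U,\theta V)$.

If $U\ni t^k\to t$, then $t/\theta\le t^k$ for large $k$. Thus $\theta U$ is a relatively open neighbourhood of the compact set $\overline U$. The same holds for $V$. Fix $R$ with $U,V\subset[0,R)^n$.

For $\sigma\in(0,1)$, let $X:=\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R$ with

$$\|(a,b,y,r)\|^2:=a^2+b^2+\sigma^2(\|y\|_2^2+r^2).$$

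Set

$$\Omega_i:=\{(a,0,0,0)\mid a\in\mathbb R\}\quad(i<n),\qquad \Omega_n:=\{(0,b,y,r)\mid r\ge g(y)+1\}.$$

These sets are closed and have empty intersection. For $z=(t,y,r)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, define

$$Tz:=\big((t_1,0,0,0),\dots,(t_{n-1},0,0,0),(0,t_n,y,r)\big).$$

Then $\widehat\Omega=\{Tz\mid r\ge g(y)+1\}$.

If $\hat u=Tz$, the differences $u_i-u_n=(t_i,-t_n,-y,-r)$ determine $z$. Choose a linear map $P:X^{n-1}\to\mathbb R^{2n+1}$ recovering $z$ from them, and put

$$\nu(z):=|r|+(R+2)\|t-y\|_1,\qquad |||v|||:=\nu(Pv)+\sigma\sum_{i<n}\|v_i\|.$$

Then $|||\cdot|||$ is a norm, and

$$\nu(z)\le f(Tz)\le\nu(z)+n\sigma\|z\|_2. \tag{11}$$

Take $\hat\omega:=T(0,0,g(0)+1)$. Since $f\ge1$ on $\widehat\Omega$, condition (1) holds for small $\sigma$.

Suppose that, for arbitrarily small $\sigma$, some $\hat x=T(t,y,r)\in\widehat\Omega$ and $\hat x^*$ satisfy (2), (4) and (6) with $\tau=1-\sigma$ and $N=N^F$. Represent the linear functional $-\langle\hat x^*,T\,\cdot\,\rangle$ by $(\xi,\zeta,\rho)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. The constants in $O(\sigma)$ below depend only on $n$, $R$ and $g$.

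*Claim 1. We have $|t|\in U$ and $|\xi|\in V$. There is $(\zeta',\rho')=(\zeta,\rho)+O(\sigma)$ with $-(\zeta',\rho')\in N^F_{\operatorname{epi}(g+1)}(y,r)$.*

Clearly $|t_i|\le\|x_i-\omega_i\|$. The set $\Omega_i$ is invariant under translations along the unit vector corresponding to $t_i$, so its normals annihilate this vector. Hence $|\xi_i|\le d(x_i^*,N^F_{\Omega_i}(x_i))$.

Some normal to $\Omega_n$ at $x_n$ is within distance $R$ of $x_n^*$. The dual norm weights the last two components by $1/\sigma$, which gives the last assertion. ◁

*Claim 2. We have $\xi+\zeta=O(\sigma)$, $\rho=1+O(\sigma)$ and*

$$\|t-y\|_1+(1-\sigma-\rho)r\le O(\sigma). \tag{12}$$

Apply (8) and (11) to $T(w,w,0)$, $w\in\mathbb R^n$, and to $T(0,0,1)$. This gives $\xi+\zeta=O(\sigma)$ and $\rho\le1+O(\sigma)$. By (4), (11) and Claim 1,

$$\begin{aligned}(1-\sigma)\big(r+(R+2)\|t-y\|_1\big)&<\langle\xi+\zeta,t\rangle+\langle\zeta,y-t\rangle+\rho r\\&\le O(\sigma)+(R+O(\sigma))\|t-y\|_1+\rho r.\end{aligned}$$

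For small $\sigma$ this yields (12). Since $r\ge1$, inequality (12) implies $\rho\ge1-O(\sigma)$. ◁

For small $\sigma$ we now have $\rho'>0$. This forces $r=g(y)+1$, and

$$\xi':=-\zeta'/\rho'\in\partial^Fg(y),\qquad \xi'=\xi+O(\sigma).$$

By (12) and the growth assumption, $\|t-y\|_1\le O(\sigma)(1+\|t-y\|_1)$, so $y=t+O(\sigma)$. Therefore $|y|\in\theta U$ and $|\xi'|\in\theta V$ for small $\sigma$. This contradicts the barrier property.

If $g$ is convex, the sets are convex and the two normal cones coincide. Since (3) implies (4), assertion (i) also fails. ∎

**Theorem 3.4.** *If $U$ and $V$ are bounded regions, then $E(U,V)=\Gamma(U,V)<\infty$.*

**Proof.** By Theorem 3.1 and Lemma 3.3, it suffices to find a barrier $g$ with $g(0)\le\Gamma$. Let $U,V\subset[0,R)^n$ and set

$$w_h(y):=h\cdot\#\{k\ge1\mid|y|\in U^h_k\},\qquad g(y):=\liminf_{h\downarrow0,\ y'\to y}w_h(y').$$

Player II can increase the first coordinate by $h/R$ in each round. Hence $w_h\le R^2$ and $\Gamma\le R^2$. The function $g$ is bounded, nonnegative and lower semicontinuous, and $g(0)\le\Gamma$.

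*Claim 1. If $p\in V$, $p\gg0$ and $|y|+\Delta_h(p)\subset U$, then there is $y'$ with $|y'-y|\in\Delta_h(p)$ and $w_h(y')\le w_h(y)-h$.*

Write $w_h(y)=kh$. The assumption gives $k\ge1$. Since $|y|\notin U^h_{k+1}$, some $s\in\Delta_h(p)$ satisfies $|y|+s\notin U^h_k$. Choose $y'$ with $|y'-y|=s$ and $|y'|=|y|+s$. ◁

*Claim 2. The function $g$ is a barrier.*

Suppose that $|y|\in U$, $\xi\in\partial^Fg(y)$ and $|\xi|\in V$. Choose $p\in V$, $p\gg0$, and $\kappa\in(0,1/3)$ with $|\xi|\le(1-3\kappa)p$. Put

$$\varphi(z):=\kappa\langle p,|z-y|\rangle-\langle\xi,z-y\rangle.$$

The point $y$ is the unique minimizer of $g+\varphi$ on some closed ball $B$ centred at $y$.

Take $h_k\downarrow0$ and $y^k\to y$ with $w_{h_k}(y^k)\to g(y)$. Choose $z^k\in B$ such that

$$(w_{h_k}+\varphi)(z^k)<\inf_B(w_{h_k}+\varphi)+\kappa h_k. \tag{13}$$

Every cluster point $z$ of $(z^k)$ satisfies $(g+\varphi)(z)\le g(y)$. Hence $z^k\to y$.

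For large $k$, Claim 1 applies at $z^k$ and gives a point of $B$ at which $w_{h_k}$ is smaller by at least $h_k$. At that point $\varphi$ is larger by at most $(1-2\kappa)h_k$. The sum thus decreases by at least $2\kappa h_k$, contrary to (13). ◁ ∎

Next we bound the gain over a single norm. Convex counterexamples suffice here, so the bounds cannot be avoided by changing to another normal cone that agrees with the usual one on convex sets.

**Theorem 3.5.** *Let $U$ and $V$ be bounded regions.*

(i) *$E_0(U,V)\le E(U,V)\le nE_0(U,V)$.*

(ii) *If $U$ or $V$ is convex, then $E(U,V)=E_0(U,V)$.*

*For every $\varepsilon$ exceeding the respective upper bound, both separation assertions fail for some closed convex sets in a Euclidean space.*

**Proof.** In view of Lemmas 2.3 and 3.3, we only need to exhibit convex barriers. Put $c:=E_0(U,V)\in(0,\infty)$ and $Z:=\mathbb R^n_+\setminus U$. Let $U,V\subset[0,R)^n$.

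(i) The function $\chi(p):=\inf_{z\in Z}\langle p,z\rangle$ on $\mathbb R^n_+$ is nonnegative, nondecreasing, concave, upper semicontinuous and positively homogeneous.

If $p\in V$ and $p\gg0$, the norm $\psi(t):=\langle p,|t|\rangle/\chi(p)$ satisfies (9) with $\varepsilon=\chi(p)$. Hence $\chi(p)\le c$. For any $p\in V$ there are $a>1$ and $p'\in V$ with $p'\gg ap$. It follows that $\chi<c$ on $V$.

Define

$$g(y):=\max_{p\in[0,R]^n}\big(n\min\{\chi(p),c\}-\langle p,y\rangle\big).$$

This function is convex, Lipschitz and nonnegative, and $g(0)\le nc$. By conjugate duality, $-\partial g(y)$ is the set of maximizers.

Suppose that $|y|\in U$ and some maximizer belongs to $V$. It is then a local maximizer of the concave function $n\chi-\langle\cdot,y\rangle$ on $\mathbb R^n_+$, hence a global one. By homogeneity,

$$n\chi(q)\le\langle q,y\rangle\quad\text{for all }q\ge0.$$

Take $t\in U$ with $t\gg|y|$, and let $q_i:=1/t_i$. Every $z\in Z$ has $z_i>t_i$ for some $i$, so $\chi(q)\ge1$. But $\langle q,y\rangle<n$, a contradiction. Thus $g$ is a barrier.

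(ii) Let $U$ be convex. Then $\{t\mid|t|\in U\}$ is the open unit ball of a monotone norm $\psi$. By (9),

$$\inf\{\psi^*(q)\mid q\in\mathbb R^n_+\setminus V\}\le c.$$

For each such $q$, the function $g(y):=\max\{0,\psi^*(q)-\langle q,y\rangle\}$ has gradient $-q$ whenever $|y|\in U$. It is therefore a barrier, with $g(0)=\psi^*(q)$.

Let $V$ be convex. Choose the monotone norm $\psi$ for which $\{p\mid|p|\in V\}$ is the open unit ball of $\psi^*$. With $a:=\inf_Z\psi$, the norm $\psi/a$ satisfies (9) with $\varepsilon=a$. Hence $a\le c$. For $z\in Z$, put $g(y):=\psi(z-y)$. If $|y|\in U$, then $y\ne z$, so every $\xi\in\partial g(y)$ satisfies $\psi^*(\xi)=1$. Thus $g$ is a barrier, with $g(0)=\psi(z)$. ∎

Without convexity, equality can fail even for two sets.

**Example 3.6.** Let $n=2$ and

$$U:=\{t\ge0\mid\max_it_i<3,\ \min_it_i<2\},\qquad V:=\{p\ge0\mid\max_ip_i<2\ \text{ or }\ \min_ip_i<1\}.$$

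Then $E_0\le7$ and $E\ge8$.

Assume (9). By Lemma 2.4 with $z=(2,2)$, there is $a\in[0,1]$ such that every $t\ge0$ with $\psi(t)\le1$ satisfies $at_1+(1-a)t_2\le2$. Such a $t$ also satisfies $t_1,t_2\le3$. By symmetry, assume $a\ge1/2$. Then $t_1+t_2\le4$ if $t_1\ge t_2$, and $t_1\le2$ otherwise. In both cases $2t_1+t_2\le7$. Since $(2,1)\notin V$, we get $\varepsilon\le\psi^*(2,1)\le7$.

Now fix $b\in(0,8)$. Take a small $\sigma>0$ and $h=b/K<\sigma(1-\sigma)$. Player I uses the prices $(2-\sigma,2-\sigma)$ until some coordinate, say $t_1$, reaches $3-2\sigma$. After that the prices are $(8/\sigma,1-\sigma)$. During $K$ rounds $t_1$ stays below $3$.

- Up to the switch, $(2-\sigma)(t_1+t_2)\le b$, so $t_1+t_2<4$.
- After it, $(2-\sigma)(3-2\sigma)+(1-\sigma)t_2\le b$, so $t_2<2$.

The position stays in $U$. Hence $\Gamma\ge8$, and Theorem 3.1 applies. Each of these strategies uses bounded prices, so a gap persists when $V$ is intersected with a large box.

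**Remark 1.** (i) Boundedness cannot be dropped from Theorem 3.5(i). Let $n=2$ and $U=V=\{t\ge0\mid t_1t_2<1\}$. Condition (2) bounds $\|x_2^*\|$ by a constant depending only on the data. Applying Theorem 1.1 to $\Omega_1$ and $\{\omega_2\}$ with a large $\delta$ therefore shows that $E=\infty$.

On the other hand, assume (9), and let $t\gg0$ maximize $t_1t_2$ on the closed unit ball of $\psi$. Then $t_1t_2\le1$, so $q:=(1/t_1,1/t_2)\notin V$. First-order optimality gives $\psi^*(q)\le2$. Hence $E_0\le2$.

(ii) The counterexamples in Theorem 3.4 concern the Fréchet assertion. For the Clarke assertion alone and bounded regions, our results place the best tolerance between $\Gamma$ and $nE_0$.

## 4. Estimates with exceptional indices

Nonconvex regions arise naturally when an estimate may fail for some of the sets. Let $\mathcal A$ be a nonempty family of subsets of $\{1,\dots,n\}$ which is closed under taking subsets. It defines the region

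$$U_{\mathcal A}:=\big\{t\ge0\mid\{i\mid t_i\ge1\}\in\mathcal A\big\}.$$

Let $\mathcal A$ and $\mathcal B$ be two such families. Suppose that distinct indices are announced one at a time, in an arbitrary order. A *splitting rule of length $r$* divides the announced indices into two sets $A\in\mathcal A$ and $B\in\mathcal B$ after each of the first $r$ announcements. It uses only the announcements made so far, and it never removes an index from $A$. Initially $A=B=\emptyset$.

**Lemma 4.1.** *Suppose that a splitting rule of length $r$ exists, and let $0<c<r+1$. Then, for some $R$,*

$$\Gamma\big(U_{\mathcal A}\cap[0,R)^n,\ U_{\mathcal B}\cap[0,R)^n\big)>c.$$

*In particular, $\Gamma(U_{\mathcal A},U_{\mathcal B})\ge r+1$.*

**Proof.** Choose $\sigma\in(0,1/2)$ and $b$ with

$$c<b<(r+1)(1-2\sigma)(1-\sigma).$$

Take $K$ so large that $h:=b/K<\sigma(1-\sigma)$, and let $L:=\max\{1,b/\sigma\}$.

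Announce an index $i$ at the end of the first round in which $t_i\ge1-2\sigma$, breaking ties arbitrarily. Player I sets $p_i:=L$ for $i\in B$ and $p_i:=1-\sigma$ otherwise. These prices belong to $U_{\mathcal B}$.

During $K$ rounds we have $\sum_it_i\le b/(1-\sigma)<(r+1)(1-2\sigma)$. Thus at most $r$ indices are announced, and the rule remains applicable.

A coordinate grows by less than $\sigma$ in one round, so $t_i<1-\sigma$ when $i$ is announced. An announced index outside $A$ has been in $B$ ever since, and its coordinate has grown by at most $b/L\le\sigma$. Hence $\{i\mid t_i\ge1\}\subset A$, and the position stays in $U_{\mathcal A}$. Any $R>\max\{L,r+1\}$ is suitable. ∎

**Theorem 4.2.** *Let the data satisfy (1), let $\delta>0$, and let $k,m\ge0$ be integers. Both assertions of Theorem 1.1 hold with (5) replaced by*

$$\|x_i-\omega_i\|<\delta\quad\text{for all but at most $k$ indices},$$

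$$d\big(x_i^*,N_{\Omega_i}(x_i)\big)<\frac{\varepsilon}{(k+m+1)\delta}\quad\text{for all but at most $m$ indices}.$$

*If $k+m<n$, the constant $k+m+1$ cannot be increased.*

**Proof.** Let $\mathcal A$ and $\mathcal B$ consist of the sets with at most $k$ and at most $m$ elements, respectively. Putting the first $k$ announced indices in $A$ and the next $m$ in $B$ is a splitting rule of length $k+m$. With $\eta:=\varepsilon/((k+m+1)\delta)$, Lemma 4.1 gives $\Gamma(\delta U_{\mathcal A},\eta U_{\mathcal B})\ge\varepsilon$. Apply Theorem 3.1.

For sharpness, let $r:=k+m+1\le n$, let $X$ be the Euclidean plane, and put

$$|||v|||:=\sum_{i<n}\Big(|v_{i1}|+\frac{|v_{i2}|}{n-1}\Big).$$

Take $\omega_i:=(2\delta,0)$ for $i<n$ and $\omega_n:=(0,2\delta)$. Let $\Omega_i$ be the segment $[\omega_i/2,\omega_i]$ for $i\le r$, and the singleton $\{\omega_i\}$ for $i>r$. On $\widehat\Omega$ we have $f(\hat x)=\sum_{i=1}^n\|x_i\|$, so (1) holds for every $\varepsilon>r\delta$.

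Conditions (2) and (3) force $x_i^*=(-1,\frac1{n-1})$ for $i<n$ and $x_n^*=(n-1,-1)$. If $i\le r$ and $\|x_i-\omega_i\|<\delta$, then $-\omega_i/\|\omega_i\|$ is a feasible unit direction for $\Omega_i$ at $x_i$. The functional $x_i^*$ equals $1$ on this direction, so $d(x_i^*,N_{\Omega_i}(x_i))\ge1$. There are at least $r-k=m+1$ such indices. Hence assertion (i) fails with any constant $r'>r$ and $\varepsilon=r'\delta$. ∎

The next example shows that Theorem 4.2 is not obtained by choosing a norm in Theorem 1.1.

**Example 4.3.** Let $n=3$, and let $U=V$ consist of the vectors with at most one coordinate $\ge1$. Theorem 4.2 with $k=m=1$ gives $E=3$. We show that

$$E_0\le\frac{3+\sqrt5}{2}<3.$$

Assume (9) with $\varepsilon>(3+\sqrt5)/2$. Then $c:=1/\varepsilon$ satisfies $c<1$ and $c<(1-c)^2$. Apply Lemma 2.4 to the indicator vectors of the three pairs of indices. For each pair $S$ we obtain probability vectors $\lambda^S$ and $\mu^S$ on $S$, with $\langle\lambda^S,\mu^{S'}\rangle\le c$ for all pairs $S,S'$.

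Taking $S'=S$ shows that each of these vectors has an entry at most $c$ on its pair, and hence an entry at least $1-c$. Let $I$ be the set of indices at which some $\lambda^S$ is at least $1-c$, and define $J$ in the same way for the $\mu^S$. Both sets meet every pair, so each has at least two elements. They therefore intersect, which gives $(1-c)^2\le c$, a contradiction.

Finally, we show that the factor $n$ in Theorem 3.5 has the right order. We use a theorem of Bollobás [15]. For every sufficiently large even $M$, there is a 3-regular graph on $M$ vertices in which every set $C$ of at most $M/2$ vertices is joined to its complement by at least $\frac2{11}\#C$ edges.

**Theorem 4.4.** *For all sufficiently large $n$, there are bounded regions $U,V\subset\mathbb R^n_+$ such that*

$$0<E_0(U,V)\le6,\qquad E(U,V)>\frac{6n}{100}.$$

**Proof.** Let $M$ be the largest even number with $3M\le n$, and let $G$ be a graph as above. It is connected and has $3M/2$ edges. Label $3M$ of the indices by the pairs $(e,b)$, where $e$ is an edge and $b\in\mathbb Z_2$.

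Fix elements $c_v\in\mathbb Z_2$, one for each vertex $v$, with $\sum_vc_v=1$. Values $b_e\in\mathbb Z_2$ on the three edges at $v$ *violate* $v$ if $\sum_{e\ni v}b_e\ne c_v$. In this case we call $\{(e,b_e)\mid e\ni v\}$ a *bad triple*. Every assignment of values to all the edges violates some vertex, because $\sum_v\sum_{e\ni v}b_e=0$.

Let $\mathcal A$ consist of the sets containing no bad triple. Let $\mathcal B$ consist of the sets containing no pair $\{(e,0),(e,1)\}$.

*Claim 1. $E_0(U_{\mathcal A},U_{\mathcal B})\le6$.*

Assume (9). For each edge $e$, Lemma 2.4 gives a probability vector $\mu^e$ on $\{(e,0),(e,1)\}$. Choose $b_e$ so that its entry at $(e,b_e)$ is at least $1/2$. This assignment violates a vertex. Lemma 2.4 gives a probability vector $\lambda$ on the corresponding bad triple. One of its entries, say at $(e,b_e)$, is at least $1/3$. Hence $1/\varepsilon\ge\langle\lambda,\mu^e\rangle\ge1/6$. ◁

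*Claim 2. If $F$ is a set of fewer than $M/11$ edges, then $G-F$ has a component with more than $M/2$ vertices.*

Otherwise, summing the expansion inequality over all components gives $2\#F\ge2M/11$. ◁

We call this component *large* and all the others *small*.

*Claim 3. There is a splitting rule of any length $r<2M/11$.*

Put unlabelled indices in $A$. When the first index of a pair $\{(e,0),(e,1)\}$ is announced, put it in $B$. When the second is announced, choose a value $b_e$ as described below, and place $(e,b_e)$ in $A$ and the other index in $B$. Then $B\in\mathcal B$ at all times, and no index leaves $A$.

Let $F$ be the set of edges which have received values. Since $\#F\le r/2<M/11$, Claim 2 applies throughout. Define the *charge* of a component $C$ of $G-F$ as

$$\sum_{v\in C}\Big(c_v+\sum_{e\in F,\ e\ni v}b_e\Big)\in\mathbb Z_2.$$

We choose the values so that every small component has charge zero. Initially there are no small components.

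Suppose that an edge $e$ is added to $F$. If its removal does not split a component, choose $b_e$ arbitrarily; no charge changes. Otherwise it splits a component $C$ into $C_1$ and $C_2$, where $C_1$ is small. Choose $b_e$ so that $C_1$ has charge zero. Then $C_2$ has the former charge of $C$. This is zero if $C$ was small. If $C$ was large, Claim 2 shows that $C_2$ is the new large component. The required property is therefore preserved.

A vertex whose three edges belong to $F$ is a small component, so it is not violated. Thus $A$ contains no bad triple. ◁

Take $r:=\lceil2M/11\rceil-1$. Since $M\ge(n-5)/3$, for $n>500$ we have

$$r+1\ge\frac{2M}{11}>\frac{6n}{100}.$$

Lemma 4.1 gives bounded regions $U\subset U_{\mathcal A}$ and $V\subset U_{\mathcal B}$ with $\Gamma(U,V)>6n/100$. Theorem 3.1 gives the same lower bound for $E(U,V)$. Claim 1 gives $E_0(U,V)\le6$. Finally, $E_0(U,V)>0$ because both regions are neighbourhoods of $0$ in $\mathbb R^n_+$. ∎

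**Remark 2.** By Theorems 3.5 and 4.4, for large $n$ the supremum of $E/E_0$ over bounded regions lies between $n/100$ and $n$. We have not determined the best constant. Our upper bounds concern statements valid for all continuous norms $|||\cdot|||$. They do not exclude further improvements for one fixed norm on $X^{n-1}$, such as the maximum norm.
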